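# Interpolation error of Gaussian process regression for the best design of experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpolation error of Gaussian process regression is known exactly when the design is an infinite grid. We ask how much can be gained by using any other design of the same size, and derive an identity that quantifies the aliasing in an arbitrary design on the line.

For the Matérn covariance function of any smoothness $\nu>0$, we show that the error of the uniform grid is asymptotically at most $1+2\cdot 9^{-\nu}$ times the error of the best design. For $\nu=5/2$ the gap is below 1%, while the classical eigenvalue bound leaves more than 60%. For the squared exponential covariance function the grid is asymptotically optimal, and we find the exact cost of a misspecified parameter. In higher dimensions every lattice is exponentially worse than the best design for this covariance function.

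## 1. Introduction

A user of Gaussian process regression chooses a covariance function and a design of experiments. Zaytsev, Romanenkova and Ermilov (2018) studied the cost of a wrong covariance function. They fixed the design to be an infinite grid, where the integrated mean squared error has an explicit spectral form.

Such formulas compare a misspecified model with the true model on the same grid. The natural benchmark is the true model on the *best* design. To use it, we need a sharp lower bound that holds for all designs.

The classical bound is the tail of the Karhunen–Loève eigenvalues. It has the right order, but it also covers observations of Fourier coefficients, so it ignores aliasing. It leaves open whether an irregular design can remove the aliasing error of the grid.

We show that on the line almost none of this error can be removed. For any design, the observations split into orthogonal components, each mixing positive and negative frequencies. When the spectrum is translated, the mixing proportions sweep through almost the whole interval $(0,1)$, at a speed controlled by $(\log F)'$, where $F$ is the spectral density. Hence a definite number of components are strongly mixed.

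The text is organized as follows:

- Section 2 reviews earlier results.
- Section 3 gives the interpolation error for grids and periodic designs.
- Section 4 states the aliasing identity and its consequences.
- Appendix A contains the proofs.

## 2. Related work

Exact errors on an infinite grid appear in Stein (1999), Golubev and Krymova (2013) and Zaytsev and Burnaev (2017). The last paper bounds the grid error for the squared exponential covariance between $4/3$ and $7$ times an explicit expression. Misspecification is treated by Stein (1999), Zaytsev et al. (2018) and, at the level of rates, Tuo and Wang (2020).

Asymptotically optimal designs for interpolation are known for processes with the smoothness of Brownian motion, $\nu=1/2$ (Su and Cambanis, 1993; Müller-Gronbach, 1996). Dasgupta et al. (2020) and Santin (2022) prove exact optimality of equal spacing for Markov covariance functions. In these cases the error splits over the gaps of the design.

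For smoother processes, sharp constants are known for estimating an integral (Ritter, 1996) and for Hermite interpolation, which also uses derivatives (Seleznjev, 2000). For interpolation from function values the optimal order is known (Ritter, 2000). The best general lower bound that we know of is the eigenvalue bound of Micchelli and Wahba (1981).

Our proofs use principal angles between two subspaces (Halmos, 1969) and a Blaschke product argument that is classical for quadrature in Hardy spaces. The multivariate theorem combines two known ideas: the link between lattice sampling and sphere packing (Petersen and Middleton, 1962), and volume sampling (Guruswami and Sinop, 2012; Belhadji et al., 2020).

## 3. Interpolation error for grids and periodic designs

Write $e(x)=\exp(2\pi i x)$. Let $f$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance function $\int e(\omega\cdot x)F(\omega)\,d\omega$. We assume $0<F(\omega)\le C(1+|\omega|)^{-s}$ for some $s>d$.

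A design $D$ is either a finite set $X\subset[0,L]^d$ or a periodic set $X+L\mathbb Z^d$. Its interpolation error is
$$
\sigma^2(D,F)=L^{-d}\int_{[0,L]^d}\operatorname{Var}\big(f(x)\mid f|_D\big)\,dx .
$$
Let $\sigma_*^2(h,F)$ be the infimum of this error over all periodic designs, of any period, with $h^{-d}$ points per unit volume.

We use three elementary facts.

- The error increases with $F$, because it is an infimum of positive linear functionals of $F$.
- The error does not change if $D$ is replaced by $D/h$ and $F$ by $h^{-d}F(\cdot/h)$.
- Adding points decreases the error. By periodization, every design of $N$ points in $[0,L]^d$ therefore has error at least $\sigma_*^2(LN^{-1/d},F)$.

The last bound also covers $N$ sequentially chosen points, since a Gaussian conditional variance depends only on the observed locations.

Let $d=1$, and suppose that we interpolate on $h\mathbb Z$ with a model density $G$. The error is (Zaytsev et al., 2018)
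$$
\sigma_h^2(G;F)=\int_0^{1/h}\sum_k F_k\Big[(1-q_k)^2+\sum_{l\ne k}q_l^2\Big]dt,
\qquad q_k=\frac{G_k}{\sum_l G_l}, \tag{1}
$$
where $F_k=F(t+k/h)$ and $G_k=G(t+k/h)$.

Now let $D=X+L\mathbb Z^d$, where $X$ consists of distinct points $x_1,\dots,x_N\in[0,L)^d$. Define the $N$-dimensional sequence space
$$
V=\Big\{z:\ z_k=\sum_{j=1}^N y_j\,e(k\cdot x_j/L),\ k\in\mathbb Z^d,\ y\in\mathbb C^N\Big\}.
$$
It is invariant under shifts of the index $k$. Let $P(\tau)$ be the orthogonal projection in $\ell^2(\mathbb Z^d)$ onto
$$
\big\{\big(\sqrt{F(\tau+k/L)}\,z_k\big)_k:\ z\in V\big\},
$$
and put $p(\omega)=P(\omega)_{00}$.

**Lemma 1.** *We have $0\le p\le1$, $\int p=N/L^d$, and*
$$
\sigma^2(D,F)=\int F(\omega)\,(1-p(\omega))\,d\omega .
$$

For the grid $h\mathbb Z$, the function $p$ is the Fourier transform of the interpolation kernel, $F/\sum_kF(\cdot+k/h)$.

Suppose that $F$ is radial and decreasing. The two constraints on $p$ show that the error is at least the integral of $F$ outside the centered ball of volume $N/L^d$. This is the eigenvalue bound.

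## 4. Interpolation error for the best design

### 4.1. Aliasing in an arbitrary design

Let $d=1$. In this subsection $F$ is also continuous and piecewise $C^1$, with $|F'(\omega)|\le C(1+|\omega|)^{-s}$. Put $v=-F'/F$.

Fix a frequency $c$, called the cut, and let $\tau\in(c,c+1/L)$. Let $J$ be the projection onto the coordinates $k\ge0$. These are the coordinates with $\tau+k/L>c$.

Choose an orthonormal basis $\varphi_1,\dots,\varphi_N$ of the range of $P=P(\tau)$ such that $PJP\varphi_j=\alpha_j\varphi_j$. By the Vandermonde determinant, a nonzero element of $V$ cannot vanish at $N$ consecutive indices. Hence $0<\alpha_j<1$. The $2N$ vectors
$$
\varphi_j^+=\frac{J\varphi_j}{\sqrt{\alpha_j}},\qquad
\varphi_j^-=\frac{(I-J)\varphi_j}{\sqrt{1-\alpha_j}}
$$
are orthonormal.

For a function $u$ of frequency, and for quantities $b_j(\tau)$, write
$$
u_j^\pm=\sum_k u(\tau+k/L)\,|\varphi_j^\pm(k)|^2,\qquad
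\mathcal M[b]=\int_c^{c+1/L}\sum_{j=1}^N b_j(\tau)\,d\tau .
$$
The superscripts $\pm$ always denote these averages. Put
$$
r(\tau+k/L)=\sum_j\big(|\varphi_j^+(k)|^2+|\varphi_j^-(k)|^2\big).
$$
Bessel's inequality and Lemma 1 give
$$
\mathcal M[1]=N/L,\qquad \mathcal M[u^++u^-]=\int u\,r,\qquad 0\le r\le1, \tag{2}
$$
$$
\sigma^2(D,F)=\int F-\mathcal M\big[\alpha F^++(1-\alpha)F^-\big]. \tag{3}
$$

**Theorem 2.** *For every periodic design and every cut $c$ there is a set $E\subset(0,1)$ of measure $p(c)$ such that, for all $\chi\in C[0,1]$,*
$$
\mathcal M\big[\alpha(1-\alpha)\,\chi(\alpha)\,(v^+-v^-)\big]=\int_E\chi(\alpha)\,d\alpha. \tag{4}
$$

If the design recovers the frequency $c$ well, then $p(c)$ is close to one. The right side of (4) is then almost independent of the design.

### 4.2. Matérn covariance functions

Let $\nu>0$ and $s=2\nu+1$. Define
$$
S_s(t)=\sum_{k\in\mathbb Z}|t+k|^{-s},\qquad
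C_\nu=\int_0^1\Big(S_s(t)-\frac{S_{2s}(t)}{S_s(t)}\Big)dt .
$$

**Theorem 3.** *Let $d=1$. Suppose that $F$ is bounded, is bounded away from zero on compact sets, and satisfies $F(\omega)\sim A|\omega|^{-2\nu-1}$ as $|\omega|\to\infty$. Let $X_n=\{0,1/n,\dots,(n-1)/n\}\subset[0,1]$. Then*
$$
\liminf_{h\to0}h^{-2\nu}\sigma_*^2(h,F)\ge\frac{A\,C_\nu}{1+2\cdot9^{-\nu}},
\qquad
\limsup_{n\to\infty}n^{2\nu}\sigma^2(X_n,F)\le A\,C_\nu .
$$
*Consequently,*
$$
\limsup_{n\to\infty}\ \frac{\sigma^2(X_n,F)}{\inf\{\sigma^2(X,F):X\subset[0,1],\ |X|=n\}}\le1+2\cdot9^{-\nu}.
$$
*Moreover, $C_\nu/(4^\nu/\nu)\to\pi/2$ as $\nu\to\infty$.*

The theorem covers every Matérn density $A(\theta^2+\omega^2)^{-\nu-1/2}$, including fractional smoothness. It places no separation or regularity condition on the competing designs.

The constant in the eigenvalue bound is $4^\nu/\nu$. So for very smooth processes, the best point observations lose a factor $\pi/2$ against the best linear functionals.

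The table shows the factor by which each bound allows the grid to exceed the optimum. Its first row is estimated from below using the constant $B\le C_\nu$ of the proof.

| | $\nu=3/2$ | $\nu=5/2$ | $\nu=7/2$ | $\nu\to\infty$ |
|---|---|---|---|---|
| Eigenvalue bound | $>1.54$ | $>1.60$ | $>1.60$ | $\pi/2$ |
| Theorem 3 | $<1.075$ | $<1.009$ | $<1.001$ | $1$ |

### 4.3. The squared exponential covariance function

**Theorem 4.** *Let $d=1$ and $F_\theta(\omega)=\theta^{-1/2}\exp(-\omega^2/2\theta)$. As $\theta h^2\to0$,*
$$
\sigma_*^2(h,F_\theta)\ \sim\ \sigma^2(h\mathbb Z,F_\theta)\ \sim\ 2\pi h\sqrt\theta\,\exp\Big(-\frac1{8\theta h^2}\Big).
$$

The eigenvalue bound gives $4$ in place of $2\pi$.

### 4.4. The misspecified case

We can now compare a wrong model on the grid with the true model on the best design.

**Corollary 5.**

*(a) Let $F$ and $G$ be Matérn densities with the same $\nu$ and arbitrary fixed scale and range parameters. Then*
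$$
\limsup_{h\to0}\frac{\sigma_h^2(G;F)}{\sigma_*^2(h,F)}\le1+2\cdot9^{-\nu}.
$$

*(b) For squared exponential densities, put $\gamma=\theta'/(2\theta)$. If $0<\gamma<2$, then*
$$
\lim_{h\to0}\frac{\sigma_h^2(F_{\theta'};F_\theta)}{\sigma_*^2(h,F_\theta)}=\frac{4\gamma(1-\gamma)}{\sin\pi\gamma},
$$
*with the value $4/\pi$ at $\gamma=1$. If $\gamma\ge2$, the limit is infinite.*

It is known that the Matérn range parameter has no asymptotic effect on the grid error (Stein, 1999). The new part of (a) is the comparison with all designs.

In (b), every $\theta'\le2\theta$ loses at most a factor $4/\pi$. The loss becomes unbounded exactly when the model length-scale is at most half of the true one.

### 4.5. The multivariate case

Let $\rho_d$ be the radius of the ball of unit volume in $\mathbb R^d$. Let $\Delta_d$ be the largest density of a lattice sphere packing. Recall that $\Delta_d<1$ for $d\ge2$.

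**Theorem 6.** *Let $F(\omega)=\exp(-a|\omega|^2)$ on $\mathbb R^d$. There are constants $c,C>0$, depending only on $d$, such that for large $a$*
$$
c\,a^{-1}\exp(-a\rho_d^2)\le\sigma_*^2(1,F)\le C\exp(-a\rho_d^2).
$$
*Every lattice of unit density has error, averaged over its cell, at least*
$$
c\,a^{-(d+1)/2}\exp\big(-a\Delta_d^{2/d}\rho_d^2\big).
$$

Together with Theorem 4, this shows that a lattice is asymptotically optimal for the squared exponential covariance function if and only if $d=1$.

## 5. Conclusions

On the line, the infinite grid formula describes the best design almost exactly. For Matérn processes it gives the optimal constant up to a factor $1+2\cdot9^{-\nu}$. For the squared exponential covariance function it gives the optimal constant itself, and hence the total cost of using a grid with a wrong parameter.

Two gaps remain. We do not prove that the factor $1+2\cdot9^{-\nu}$ can be replaced by $1$ for fixed $\nu$. In dimension $d\ge2$ we determine the optimal squared exponential error only up to a factor of order $a$.

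## Appendix A. Proofs of the results

### Proof of Lemma 1

The map $f(x)\mapsto\sqrt{F(\omega)}\,e(\omega\cdot x)$ extends to an isometry into $L^2(\mathbb R^d)$. Write $\omega=\tau+k/L$ with $\tau\in[0,1/L)^d$, and put
$$
w_x(\tau)=\big(\sqrt{F(\tau+k/L)}\,e(k\cdot x/L)\big)_k .
$$
The observation at $x_j+Lm$ becomes $e(\tau\cdot(x_j+Lm))\,w_{x_j}(\tau)$.

By uniqueness of Fourier coefficients, a function is orthogonal to all observations exactly when, for almost every $\tau$, it is orthogonal to all $w_{x_j}(\tau)$. Hence
$$
\operatorname{Var}(f(x)\mid f|_D)=\int\|(I-P(\tau))w_x(\tau)\|^2d\tau .
$$
The average of $w_xw_x^*$ over $x\in[0,L]^d$ is the diagonal matrix with entries $F(\tau+k/L)$. Shift invariance of $V$ gives $P(\tau)_{kk}=p(\tau+k/L)$. This proves the error formula. The other claims hold because $P(\tau)$ is an orthogonal projection of rank $N$. ∎

### Proof of Theorem 2

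Regard
$$
K(\tau)=\sum_kF(\tau+k/L)|z_k|^2,\qquad K_+(\tau)=\sum_{k\ge0}F(\tau+k/L)|z_k|^2
$$
as Hermitian forms on the fixed space $V$. Their matrices are continuous and piecewise $C^1$ on $[c,c+1/L]$. The numbers $\alpha_j$ are the eigenvalues of $K^{-1}K_+$.

Let $y_j$ be the $K$-orthonormal eigenvectors that correspond to $\varphi_j$. Since $F'=-vF$,
$$
y_j^*K_+'y_j=-\alpha_jv_j^+,\qquad y_j^*K'y_j=-\alpha_jv_j^+-(1-\alpha_j)v_j^- .
$$
For a polynomial $\Lambda$ with $\Lambda'=\chi$, differentiation of the trace gives
$$
\begin{aligned}
\frac d{d\tau}\operatorname{tr}\Lambda(K^{-1}K_+)
&=\sum_j\chi(\alpha_j)\,y_j^*(K_+'-\alpha_jK')y_j\\
&=-\sum_j\alpha_j(1-\alpha_j)\chi(\alpha_j)(v_j^+-v_j^-).
\end{aligned}
$$
So the left side of (4) equals
$$
\sum_j\big[\Lambda(\alpha_j(c))-\Lambda(\alpha_j(c+1/L))\big].
$$

By shift invariance of $V$, the numbers $\alpha_j(c+1/L)$ are the eigenvalues of $P(c)(J-J_0)P(c)$ on the range of $P(c)$. Here $J_0$ is the projection onto the coordinate $k=0$.

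The operator $P(c)J_0P(c)$ is positive, has rank one, and has trace $p(c)$. The two ordered spectra therefore interlace. So the intervals $(\alpha_j(c+1/L),\alpha_j(c))$ are disjoint and have total length $p(c)$.

Take $E$ to be their union. This proves (4) for polynomials, and uniform approximation extends it to $C[0,1]$. ∎

### Proof of Theorem 3

In this proof, for $t>0$, put
$$
G(t)=t^{-s},\qquad v(t)=s/t,\qquad T(t)=\sum_{l\ge1}(t+l)^{-s}.
$$
A tilde denotes evaluation at $1-t$. Note that $\int_0^1T=1/(s-1)$. Define
$$
I_s=\int_0^1\frac{dt}{t^s+(1-t)^s},\qquad B=2I_s+\frac2{s-1}.
$$

**Step 1. A pointwise inequality.** For $0<t<1$ let
$$
q=\frac G{G+\tilde G},\qquad w=q(1-q),
$$
$$
g(t)=\int_0^tw\,(G-\tilde G),\qquad
\kappa(t)=\int_t^1w\,(\tilde vG+v\tilde G),\qquad \lambda=\kappa(0).
$$
The function $q$ decreases from $1$ to $0$, with $q'=-w(v+\tilde v)$. Both integrands are bounded. The first is antisymmetric about $1/2$ and the second is symmetric. Therefore
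$$
g=\tilde g\ge0,\qquad g=O(t(1-t)),\qquad \kappa+\tilde\kappa=\lambda .
$$

For $\omega>0$ put
$$
H(t,\omega)=q(t)G(\omega)+g(t)v(\omega)-\kappa(t).
$$
Then
$$
\partial_tH(t,\omega)=w(t)\,\big(v(t)+\tilde v(t)\big)\,\big[\ell_t(v(\omega))-G(\omega)\big],
$$
where $\ell_t$ is the affine function through the points $(-\tilde v(t),\tilde G(t))$ and $(v(t),G(t))$.

These two points and $(v(\omega),G(\omega))$ all lie on the graph of the convex function $y\mapsto|y/s|^s$. So $\partial_tH\ge0$ for $t<\omega$, and $\partial_tH\le0$ for $t>\omega$. Since $H(1,\omega)=0$,
$$
H(t,\omega)\le\mu(\omega):=
\begin{cases}H(\omega,\omega),&\omega<1,\\0,&\omega\ge1.\end{cases} \tag{5}
$$
Taking $t=1$ and $t=0$ in (5) gives
$$
\mu\ge0,\qquad \mu\ge G-\lambda. \tag{6}
$$

On $(0,1)$, the function $G-\mu=(1-q)G-gv+\kappa$ is bounded. Since $\int_0^1(1-q)G=I_s$ and $2\int_0^1\kappa=\lambda$,
$$
2\int_0^\infty(G-\mu)+2\int_0^1gv-\lambda=B. \tag{7}
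$$

**Step 2. A better bound for $r$.** Let $0<\delta<1$ and $G_\delta(\omega)=G(\max(|\omega|,\delta))$. Consider the density $G_\delta$, a periodic design with $N=L$, and a cut $|c|<\delta$. We claim that
$$
r(\omega)\le\frac{G(|\omega|)}{G(|\omega|)+T(|\omega|)},\qquad|\omega|\ge\delta. \tag{8}
$$

For $0<\rho<1$, let $\sum_{m\ge0}b_m\zeta^m$ be the Blaschke product with the $N$ zeros $\sqrt\rho\,e(x_j/L)$. Then $\sum|b_m|^2=1$ and $|b_0|^2=\rho^N$. Also,
$$
\sum_{m\ge0}b_m\rho^{m/2}z_{k+m}=0\qquad\text{for all }z\in V.
$$
The Cauchy–Schwarz inequality gives
$$
\sum_{m\ge1}\rho^m|z_{k+m}|^2\ge\frac{\rho^N}{1-\rho^N}\,|z_k|^2 .
$$
Set $\rho=\exp(-y/L)$, and integrate over $y>0$ against $y^{s-1}\exp(-y\omega)/\Gamma(s)$. The result is
$$
\sum_{m\ge1}G(\omega+m/L)\,|z_{k+m}|^2\ge T(\omega)\,|z_k|^2 .
$$

Let $\omega=\tau+k/L\ge\delta$. The value $r(\omega)$ is the maximum of $|\varphi(k)|^2/\|\varphi\|^2$ over the span of the vectors $\varphi_j^+$. Each vector in this span has the form $J\sqrt{G_\delta}\,z$ with $z\in V$, so (8) follows. Negative frequencies are treated by reflection.

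**Step 3. The lower bound.** Put
$$
B_*=B+2\int_0^1\frac{\mu T}{G+T}.
$$
We show that
$$
\liminf_{\delta\to0}\sigma_*^2(1,G_\delta)\ge B_*. \tag{9}
$$
It suffices to consider designs with $\sigma^2(D,G_\delta)\le B_*$. For these, Lemma 1 gives $\int_{-\delta}^\delta(1-p)\le B_*\delta^s$. Choose a cut $|c|<\delta$ with $p(c)\ge1-B_*\delta^{s-1}$.

Let $v_\delta=-G_\delta'/G_\delta$ and $\mu_\delta(\omega)=\mu(\max(|\omega|,\delta))$. The function $v_\delta$ vanishes on $(-\delta,\delta)$. It is nonnegative above the cut and nonpositive below it. By (5) and $g\ge0$,
$$
q(t)G_\delta+g(t)|v_\delta|-\kappa(t)\le\mu_\delta .
$$

Choose $t$ with $q(t)=\alpha_j$. Average this inequality against $|\varphi_j^+|^2$. Average the same inequality for $1-t$ against $|\varphi_j^-|^2$. Adding the two gives
$$
\alpha_j(G_\delta)_j^++(1-\alpha_j)(G_\delta)_j^-+g(t)\big[(v_\delta)_j^+-(v_\delta)_j^-\big]-\lambda
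\le(\mu_\delta)_j^++(\mu_\delta)_j^- .
$$

Define $\chi\ge0$ on $(0,1)$ by $\chi(q(t))=g(t)/w(t)$. Then $\int_0^1\chi=2\int_0^1gv<\infty$. Since $v_\delta^+-v_\delta^-\ge0$, identity (4) extends to this $\chi$ by monotone convergence. Applying $\mathcal M$ and using (2)–(4), we obtain
$$
\sigma^2(D,G_\delta)\ge\int(G_\delta-\mu_\delta)+\int\mu_\delta(1-r)+\int_E\chi-\lambda .
$$
The complement of $E$ in $(0,1)$ has measure at most $B_*\delta^{s-1}$. So $\int_E\chi\to\int_0^1\chi$ uniformly over the designs. Now (7) and (8) give (9).

Fix $\delta$ and $A'<A$. The assumptions on $F$ imply $h^{-s}F(\omega/h)\ge A'G_\delta(\omega)$ for all $\omega$ once $h$ is small. Scaling, monotonicity and (9) give
$$
\liminf_{h\to0}h^{1-s}\sigma_*^2(h,F)\ge AB_* .
$$

**Step 4. Comparison of the constants.** We first record two facts:
$$
B\ge\frac{2^s}{s-1}\ge1,\qquad \lambda=(s-1)B. \tag{10}
$$
The first follows from $2/(t^s+(1-t)^s)\ge\min(G,\tilde G)$.

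For the second, the definition of $\kappa$ gives
$$
\lambda=2s\int_0^1\frac{(1-t)^{s-1}\,dt}{(t^s+(1-t)^s)^2}.
$$
Differentiating the identity $\int_0^y(t^s+(y-t)^s)^{-1}dt=y^{1-s}I_s$ at $y=1$ gives $1-\lambda/2=(1-s)I_s$, as required.

Next, $S_s=G+\tilde G+T+\tilde T$ and $S_{2s}\ge G^2+\tilde G^2$. Therefore
$$
S_s-\frac{S_{2s}}{S_s}\le\frac{2G\tilde G}{G+\tilde G}+2(T+\tilde T),
\qquad\text{so}\qquad C_\nu\le B+2\int_0^1T. \tag{11}
$$

If $s\le2$, then (10) and (11) give
$$
C_\nu-B_*\le\frac2{s-1}\le2^{1-s}B\le2\cdot3^{1-s}B.
$$

Let $s>2$. Then $T\le2$, and (6) and (11) give
$$
C_\nu-B_*\le2\int_0^1T\,\frac{G+T-\mu}{G+T}
\le2\int_{1/2}^1T+2(\lambda+2)\int_0^{1/2}\frac TG .
$$
The first term is at most $2\int_{3/2}^\infty G\le3^{1-s}B$.

For the second term, substitute $y=t/(t+l)$ in each summand:
$$
\int_0^{1/2}\frac TG=\sum_{l\ge1}\int_0^{1/2}\Big(\frac t{t+l}\Big)^sdt
\le\sum_{l\ge1}\frac{(2l+1)^{1-s}}{4l(s+1)}\le\frac{3^{1-s}}{2(s+1)} .
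$$
The last step uses $\sum_{l\ge1}3/(l(2l+1))=6-6\log2<2$. By (10), $\lambda+2\le(s+1)B$. So the second term is also at most $3^{1-s}B$.

Since $3^{1-s}=9^{-\nu}$ and $B\le B_*$, in all cases
$$
C_\nu\le(1+2\cdot9^{-\nu})B_* .
$$
With Step 3, this proves the lower bound of the theorem.

**Step 5. The finite grid.** After scaling, $n^{s-1}\sigma^2(X_n,F)$ is the error of the design $\{0,\dots,n-1\}\subset[0,n]$ for the density $F_n(\omega)=n^sF(n\omega)$. We have $F_n\le C|\omega|^{-s}$, and $F_n\to A|\omega|^{-s}$ pointwise.

Fix an integer $m\ge s$. Polynomial interpolation at the $m+1$ nearest nodes approximates $e(\omega x)$ with error at most $C\min(1,|\omega|^m)$. So the conditional variance is bounded uniformly in $n$ and $x\in[0,n]$.

For $x\in[0,1]$ and $M\ge m$, let
$$
R_M(x)=\inf_Q\int|e(\omega x)-Q(\omega)|^2|\omega|^{-s}d\omega ,
$$
where $Q$ ranges over trigonometric polynomials of period $1$ and degree at most $M$. All but $O(M)$ cells contain points whose stencil of $2M+1$ nodes lies in the design. Dominated convergence in $\omega$ and the reverse Fatou lemma in $x$ give
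$$
\limsup_n n^{s-1}\sigma^2(X_n,F)\le A\int_0^1R_M .
$$

Trigonometric polynomials multiplied by $(1-e(\omega))^m$ are dense in $L^2([0,1],S_s\,d\omega)$, because $|1-e(\omega)|^{2m}S_s$ is integrable and positive almost everywhere. Hence $R_M(x)$ decreases to the infimum over all measurable periodic $Q$. The calculation in Lemma 1, with $N=L=1$, shows that the integral of this infimum over $x$ is $C_\nu$. This proves the upper bound.

The ratio bound follows from $\sigma^2(X,F)\ge\sigma_*^2(1/n,F)$. We also obtain $B\le B_*\le C_\nu$.

**Step 6. Large smoothness.** We have
$$
s2^{-s}I_s=\frac12\int_{-s}^s\frac{du}{(1+u/s)^s+(1-u/s)^s}\ \longrightarrow\ \frac12\int_{\mathbb R}\frac{du}{2\cosh u}=\frac\pi4 .
$$
For $s\ge2$ the integrand is dominated by $(1+|u|/2)^{-2}$. Since $B\le C_\nu\le B+2/(s-1)$, it follows that $(s-1)2^{-s}C_\nu\to\pi/2$. ∎

### Proof of Theorem 4

Put $a=1/(2\theta h^2)$. After scaling and multiplication by a constant, we may take $h=1$ and
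$$
F(\omega)=\exp\big(-a(\omega^2-1/4)\big),\qquad v(\omega)=2a\omega .
$$
We must show that both errors are asymptotic to $\pi/a$.

**Step 1. The grid.** We compute (1) for the model $G=F^\beta$ with $\beta>0$. By symmetry it suffices to integrate over $t\in[0,1/2]$ and double the result. Put $u=a(1/2-t)$. Then
$$
F_0=\exp(u-u^2/a),\qquad F_{-1}=\exp(-u-u^2/a),\qquad G_{-1}/G_0=\exp(-2\beta u).
$$
For $a\ge1$ we have $\sum_{k\ne0}F_k\le CF_{-1}$ and $\sum_{k\ne0}G_k\le C_\beta G_{-1}$. The integrand in (1) is at most
$$
2F_0(1-q_0)^2+2\sum_{k\ne0}F_k. \tag{12}
$$
This is bounded by $C_\beta(\exp((1-4\beta)u)+\exp(-u))$. For fixed $u$, only the indices $0$ and $-1$ contribute in the limit.

Let $\gamma=1/(2\beta)$. If $\gamma<2$, dominated convergence gives
$$
a\,\sigma_1^2(F^\beta;F)\to4\int_{\mathbb R}\frac{\exp(u)\,du}{(1+\exp(2\beta u))^2}
=4\gamma\,\Gamma(\gamma)\Gamma(2-\gamma)=\frac{4\pi\gamma(1-\gamma)}{\sin\pi\gamma}. \tag{13}
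$$
If $\gamma\ge2$, Fatou's lemma gives an infinite limit. For $\beta=1$ the limit is $\pi$.

**Step 2. A lower bound in terms of mixing.** Take any periodic design of unit density and any cut. Maximizing over $y\ge0$ shows that
$$
\alpha y\le(y-\arctan y)+\arcsin\sqrt\alpha-\sqrt{\alpha(1-\alpha)} .
$$
Apply this with $y=F(\omega)$. Use $\alpha_j$ and average against $|\varphi_j^+|^2$, then use $1-\alpha_j$ and average against $|\varphi_j^-|^2$. Since $F-\arctan F\ge0$, formulas (2) and (3) give
$$
\sigma^2(D,F)\ge\int\arctan F-\frac\pi2+2\,\mathcal M\big[\sqrt{\alpha(1-\alpha)}\big]. \tag{14}
$$
Also,
$$
a\Big(\int\arctan F-\frac\pi2\Big)
=2\int_{-a/2}^\infty\Big[\arctan\exp(-u-u^2/a)-\frac\pi2\mathbf 1_{u<0}\Big]du\ \longrightarrow\ 0,
$$
because the integrand is dominated by $\exp(-|u|/2)$ and its limit is odd.

**Step 3. The amount of mixing.** We may assume $\sigma^2(D,F)\le4/a$. Since $F\ge1$ on $[-1/2,1/2]$ and $\int p=1$,
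$$
\int_{|\omega|>1/2}p=\int_{|\omega|<1/2}(1-p)\le4/a .
$$
Choose a cut $c\in(-1/2,1/2)$ with $p(c)\ge1-4/a$. Choose frequencies $b_\pm$ with
$$
\tfrac12<\pm b_\pm<\tfrac12+a^{-1/2},\qquad p(b_\pm)\le4a^{-1/2}.
$$

Write $\omega_k=\tau+k/L$. We have $JP(I-J)=\sum_j\sqrt{\alpha_j(1-\alpha_j)}\,\varphi_j^+(\varphi_j^-)^*$. Therefore
$$
\sum_j\alpha_j(1-\alpha_j)u_j^+=\sum_{\omega_k>c>\omega_l}u(\omega_k)\,|P_{kl}|^2. \tag{15}
$$
The same holds for $u_j^-$, with $u(\omega_l)$ on the right. So Theorem 2, with $\chi=1$ and an arbitrary cut $b$, reads
$$
p(b)=\int_0^{1/L}\sum_{\omega_k>b>\omega_l}\big(v(\omega_k)-v(\omega_l)\big)|P_{kl}|^2\,d\tau . \tag{16}
$$
The integrand has period $1/L$. All of its terms are nonnegative, because $v$ is increasing.

Let $\bar v$ be $v$ truncated to the interval $[v(b_-),v(b_+)]$. Comparing (15) with (16) term by term gives
$$
\mathcal M[\alpha(1-\alpha)(v-\bar v)^+]\le p(b_+),\qquad
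\mathcal M[\alpha(1-\alpha)(\bar v-v)^-]\le p(b_-).
$$
Both averages $(v-\bar v)_j^+$ and $(\bar v-v)_j^-$ are nonnegative. Moreover, $\bar v_j^+-\bar v_j^-\le2a(b_+-b_-)$.

Apply (4) at the cut $c$ with $\chi_M(\alpha)=\min\{M,(\alpha(1-\alpha))^{-1/2}\}$. We get
$$
\int_0^1\chi_M-\frac{4M}a\le2a\,(1+2a^{-1/2})\,\mathcal M\big[\sqrt{\alpha(1-\alpha)}\big]+8Ma^{-1/2}.
$$
Let $a\to\infty$ and then $M\to\infty$. Since $\int_0^1\chi_M\to\pi$,
$$
2a\,\mathcal M\big[\sqrt{\alpha(1-\alpha)}\big]\ge\pi-o(1),
$$
uniformly over the designs. With (14), this gives $a\,\sigma_*^2(1,F)\ge\pi-o(1)$. ∎

### Proof of Corollary 5

Part (b) follows from (13), with $\beta=\theta/\theta'$, and Theorem 4.

For part (a), rescale (1) to the unit grid, with true density $h^{-s}F(\cdot/h)$. The ratio $G/F$ is bounded above and below. So for $t\in(0,1/2]$ we have $1-q_0\le C\sum_{k\ne0}F_k/F_0$.

By (12), the integrand is at most $C\sum_{k\ne0}F_k$, which is bounded uniformly in $h$ and $t$. It converges pointwise to $A(S_s-S_{2s}/S_s)$. Hence $h^{-2\nu}\sigma_h^2(G;F)\to AC_\nu$, and Theorem 3 completes the proof. ∎

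### Proof of Theorem 6

**Lower bounds.** The lower bound for $\sigma_*^2$ is the eigenvalue bound from Lemma 1.

For a lattice, apply Lemma 1 with $N=1$ after a linear change of variables. The error is the integral, over a cell of the dual lattice, of
$$
\sum_kF_k-\frac{\sum_kF_k^2}{\sum_kF_k}\ge\sum_kF_k-\max_kF_k .
$$
Here the $F_k$ are the translates of $F$ by dual lattice vectors. So the error is at least the integral of $F$ outside the Voronoi cell of the dual lattice.

This complement contains a half-space whose distance from the origin is the packing radius. That radius is at most $\Delta_d^{1/d}\rho_d$. The Gaussian tail estimate gives the stated bound.

**Upper bound.** Let $L$ be an integer and $N=L^d$. Put
$$
\lambda_k=\sup_{\tau\in[0,1/L]^d}F(\tau+k/L).
$$
Let $K_X$ be the Gram matrix on $X$ of the kernel $\sum_k\lambda_ke(k\cdot(x-y)/L)$. In the proof of Lemma 1, the squared distance $\|(I-P(\tau))w_x\|^2$ increases with the weights. Hence
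$$
\operatorname{Var}(f(x)\mid f|_D)\le L^{-d}\,\frac{\det K_{X\cup\{x\}}}{\det K_X}.
$$

Let $E_m$ be the $m$th elementary symmetric function of the $\lambda_k$. By the Cauchy–Binet formula, the average of $\det K_X$ over $m$ independent uniform points is $m!\,E_m$.

Draw $N$ points with density proportional to $\det K_X$. The expected error of the resulting periodic design is at most $L^{-d}(N+1)E_{N+1}/E_N$.

Let $S$ be a set of at most $N$ indices. Every set of $N+1$ indices has at least $N+1-|S|$ elements outside $S$. Therefore
$$
(N+1-|S|)\,E_{N+1}\le E_N\sum_{k\notin S}\lambda_k .
$$
Take $S=\{k:|k/L|\le\rho_d-1/a\}$ and let $L\to\infty$. We obtain
$$
\sigma_*^2(1,F)\le\frac{\int_{|\omega|>\rho_d-1/a}F(\omega)\,d\omega}{1-(1-1/(a\rho_d))^d}\le C\exp(-a\rho_d^2). \qquad∎
$$
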